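# MAXIMUM LIKELIHOOD ESTIMATION OF SPATIAL PATTERNS WHEN THE ISOPLETH SHAPES ARE LEARNED FROM THE DATA

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^k$, and let $\hat f_n$ maximize the likelihood among densities whose modal regions belong to a lattice of sets $\mathscr L_n$. Sager (1982) proved strong consistency when $\mathscr L_n$ is an estimated rigid motion of a fixed uniformity class. Here the whole lattice may be learned, by any rule, from the same observations. Suppose that $\mathscr L_n$ comes from a countable list, in which it has code length $\ell_n$, and that its distance $d_n$ from a limiting lattice $\mathscr L$ tends to zero. We assume that the associated orders are Borel, that the estimates for $\mathscr L_n$ and $\mathscr L$ exist, and that $\mathscr L$ is a Glivenko–Cantelli class. Then, almost surely,
$$\limsup\|\hat f_n-h\|_1\le 2\limsup\frac{\ell_n}{n\log(1/d_n)},$$
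where $h$ is the projection of $f$ determined by $\mathscr L$. For every such $\mathscr L$ and $f$ the bound, capped at 2, is attained. Thus a convergent lattice stored in $O(n)$ bits always gives convergence to $h$, and no larger order of growth does. The method also extends Sager's consistency result to affine maps and to densities that are not square integrable.

*AMS subject classification.* Primary 62G07; secondary 60F15, 62G20.

*Key words and phrases.* Density estimation, isopleth, lattice, isotonic regression, consistency, code length, Glivenko–Cantelli class.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $\mathbb R^k$ with density $f$ relative to Lebesgue measure $\mu$. One way to draw a contour map of $f$ is to choose a class $\mathscr L$ of permitted modal regions and to maximize $\prod g(X_i)$ over the densities $g$ with $\{g\ge c\}\in\mathscr L$ for all $c$. Such functions are called $\mathscr L$-measurable, and the maximizer is the $\mathscr L$-mle. The permitted shapes are seldom known in advance. Usually the data are used twice, first to choose the shapes and then to fit the map. We ask how much may be learned in the first step without spoiling the second.

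Robertson (1967) described the mle for a fixed lattice, and Wegman (1969) treated unimodal densities on the line with an estimated mode. The general theorem on estimated lattices is Theorem 3.7 of Sager (1982). It supposes that $f$ is square integrable, that the lattice is known up to a rigid motion, that the estimates of this motion converge, and that the lattice is an $F$-uniformity class in its true and limiting positions. The mle then converges pointwise, off an exceptional set, to the conditional expectation of $f$ given the limiting lattice.

For fixed classes much more is now known. Polonik (1995, 1998) identified the mle with an excess mass estimator and obtained $L_1$ consistency and rates by empirical process methods. Gao and Wellner (2007) gave rates for coordinatewise monotone densities. Estimated shapes have been studied in particular models, such as unimodal densities (Birgé, 1997) and log-concave densities with homothetic contours (Xu and Samworth, 2021). For histograms, Lugosi and Nobel (1996) allow the partition to be chosen from a family of subexponential complexity. A concentration inequality with a union bound leads in the same way to lists of $e^{o(n)}$ lattices.

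We find the exact limit for a lattice that converges. If it is accurate to within $d_n$, it may carry $o\{n\log(1/d_n)\}$ nats of information. With $cn\log(1/d_n)$ nats, the worst limiting $L_1$ error is exactly $2\min(c,1)$, whatever the dimension, the density and the limiting lattice (Theorems 3.5 and 3.6). The limiting lattice must be regular and Glivenko–Cantelli, as defined below. No parametric form, boundary smoothness or moment condition is needed. The constant has a simple explanation: it costs about $\log(1/d_n)$ nats to make the lattice misbehave at one observation, and each such observation can displace mass $1/n$. To our knowledge these results are new. For a fixed lattice and a correctly specified model, they reduce to $L_1$ consistency of the kind proved by Polonik.

DEFINITION 1. Let $\mathscr L$ contain $\emptyset$ and $\mathbb R^k$ and be closed under arbitrary unions and intersections. Write $L(x)$ for its smallest member containing $x$, and put
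$$U(y)=\{x:y\in L(x)\},\qquad R=\{(x,y):y\in L(x)\}.$$
We call $\mathscr L$ a *lattice* if $R$ is Borel. It is *regular* if $0<\mu(L(x))<\infty$ for $F$-almost every $x$.

Every reflexive and transitive Borel relation $R$ defines a lattice. The Borel condition replaces Sager's requirement that all members be measurable, and it holds in all his examples. Regularity says that the mle exists almost surely.

DEFINITION 2. Let $F_n$ be the empirical measure. A lattice is *Glivenko–Cantelli* (GC) if $\sup_L|F_n(L)-F(L)|\to0$ a.s., the supremum being over its measurable members. It is an *$F$-uniformity class* if this convergence holds for every sequence of probability measures tending weakly to $F$, which is a stronger requirement.

DEFINITION 3. The distance between two lattices is
$$d(\mathscr L',\mathscr L)=\int\min\{1,(\mu+F)(L'(z)\,\Delta\,L(z))\}\,F(dz).$$
A *coded list* is a nonrandom countable family of lattices with numbers $\ell(\mathscr L')$, called code lengths, such that $\sum e^{-\ell(\mathscr L')}\le1$.

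For a finite list one may take $\ell$ to be the logarithm of its size.

**2. The general framework.** We shall need the mle of part of a sample. Let $G$ be a finite measure with atoms $x_1,\dots,x_r$ and no other mass, and suppose that $0<\mu(L(x_i))<\infty$ for each $i$. This condition is what we mean by saying that an estimate exists.

(2.1) PROBLEM. Maximize $\int\log g\,dG-\int g\,d\mu$ over integrable $\mathscr L$-measurable $g\ge0$.

The following properties are classical; see Robertson (1967) and Barlow et al. (1972).

LEMMA 2.1. *Problem (2.1) has a solution $g$ which is a simple function of integral $G(\mathbb R^k)$. For $G=F_n$ it is the $\mathscr L$-mle. For measurable $L\in\mathscr L$,*
$$G(L)\le\int_Lg\,d\mu,\quad\text{with equality if }L=\{g>\lambda\},\ \lambda\ge0.\tag{2.2}$$
*If $G\le G'$, the corresponding solutions satisfy $g\le g'$ a.e.*

PROOF. A competitor with values $v_i$ at the $x_i$ dominates $g_v=\max_iv_i1_{L(x_i)}$. It therefore suffices to maximize $\sum G\{x_i\}\log v_i-\int g_v\,d\mu$ over $(0,\infty)^r$. This function is strictly concave and tends to $-\infty$ at the boundary and at infinity. So it has a unique maximizer, which depends measurably on the $x_i$.

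The function $g(1+t1_L)$ is a competitor for $t\ge0$. It is also one for small negative $t$ if $L$ is $\mathbb R^k$ or $\{g>\lambda\}$. Differentiating at $t=0$ gives (2.2) and the value of the integral.

Finally, let $L=\{g>\lambda\}$ and $L'=\{g'>\lambda\}$. Applying (2.2) to $L\cap L'$ and $L\cup L'$ gives
$$\int_{L\setminus L'}g\le G(L\setminus L')\le G'(L\setminus L')\le\int_{L\setminus L'}g'.$$
Since $g>g'$ on $L\setminus L'$, this set is null for every $\lambda$. □

When $G=0$ we take $g=0$.

**3. Consistency of the MLE under an estimated lattice.** From now on $\mathscr L$ is the limiting lattice and $\hat f_n$ is the $\mathscr L_n$-mle. The sets of Definition 1 for $\mathscr L_n$ are written $L_n(x)$ and $U_n(x)$. Unmarked integrals are with respect to $\mu$. Given points $z_1,z_2,\dots$ and $J\subset\{1,\dots,m\}$, we use this notation:

| Symbol | Meaning |
|---|---|
| $A_J$ | $\bigcup_{j\in J}L(z_j)$ |
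| $\Gamma_J$ | the complement of $A_J\cup\bigcup_{j\le m,\,j\notin J}U(z_j)$ |
| $\gamma_m$ | $\max_JF(\Gamma_J)$ |

A member of $\mathscr L$ that omits $z_j$ is disjoint from $U(z_j)$. Hence
$$A_J\subset L\subset A_J\cup\Gamma_J\quad\text{if }L\in\mathscr L\text{ and }J=\{j\le m:z_j\in L\}.\tag{3.1}$$

The first three lemmas are proved in the Appendix. Condition (ii) below is related to the conditions on incomparable points in Wright (1981) and Henzi, Ziegel and Gneiting (2021).

LEMMA 3.1. *For a lattice $\mathscr L$ the following are equivalent:*

(i) *$\mathscr L$ is GC;*

(ii) *$(F\times F)(R\cap(B\times B))>0$ whenever $F(B)>0$;*

(iii) *$\gamma_m\to0$ for $F^\infty$-almost every sequence $(z_j)$.*

*They imply that, for every measurable $B$,*
$$F(L(x)\cap B)>0\ \text{ and }\ F(U(x)\cap B)>0\quad\text{for $F$-almost every }x\in B.\tag{3.2}$$
*If $\mathscr L$ is regular and not GC, the $\mathscr L$-mle satisfies $\liminf\|\hat f_n-f\|_1>0$ a.s.*

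So the GC hypothesis cannot be dropped even when the lattice is known. The next lemma defines the target $h$, a generalized Radon–Nikodym derivative in the sense of Brunk and Johansen (1970).

LEMMA 3.2. *Let $\mathscr L$ be regular and GC. There is an $\mathscr L$-measurable density $h$, unique a.e., such that for each $\lambda>0$ the set $S_\lambda=\{h>\lambda\}$ maximizes $F(L)-\lambda\mu(L)$ over measurable $L\in\mathscr L$. Moreover, $F(S_\lambda)=\int_{S_\lambda}h$.*

If $f$ is $\mathscr L$-measurable, then $h=f$. If $f$ is square integrable, then $h=E[f\mid\mathscr L]$, by the characterization recorded as (3.2) in Sager (1982).

LEMMA 3.3. *Let $\mathscr L$ be regular and GC. There is an $F$-null set $N$ with the following property. If $x\notin N$, if $g_n\to h$ in $F$-measure, and if the numbers $a_n$ satisfy*
$$F\{z\in L(x):g_n(z)<a_n\}+F\{z\in U(x):g_n(z)>a_n\}\to0,$$
*then $a_n\to h(x)$.*

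The key step shows that only the sets $L(z)$ and $U(z)$ need to be estimated well, and that observations at which they are estimated badly act like contamination.

THEOREM 3.4. *Let $\mathscr L$ be regular and GC. With probability one, the following holds along every subsequence of sample sizes. Let $\mathscr L_n$ be any lattices for which $\hat f_n$ exists. Let measures $G_n\le F_n$ and Borel maps $\tau_n$ be such that*
$$\delta_n(z)=(\mu+G_n)\big(L_n(\tau_nz)\,\Delta\,L(z)\big)+G_n\big(U_n(\tau_nz)\,\Delta\,U(z)\big)$$
*tends to zero in $F$-measure. Then*
$$\|\hat f_n-h\|_1\le2\{1-G_n(\mathbb R^k)\}+o(1).$$

PROOF. By the strong law and Fubini's theorem, the following event has probability one: for $F^\infty$-almost every $(z_j)$, $F_n\to F$ on the countable algebra generated by the $L(z_j)$, the $U(z_j)$ and the $S_\lambda$ with $\lambda$ rational. We work on this event.

Let $g_n$ solve (2.1) for $G_n$ and $\mathscr L_n$. By Lemma 2.1, $\hat f_n\ge g_n$ a.e., so
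$$\|\hat f_n-h\|_1=2-2\int\min(\hat f_n,h)\le2-2G_n(\mathbb R^k)+2\int(g_n-h)_+ .$$
We show that every subsequence has a further subsequence on which the last integral tends to zero. Choose one on which $\delta_n\to0$ $F$-a.e. Then fix $(z_j)$ such that $F_n\to F$ on the algebra above, $\gamma_m\to0$, and, for each $j$, $\mu(L(z_j))<\infty$ and $\delta_n(z_j)\to0$.

Fix $m$. For measurable $L\in\mathscr L_n$ let $J=\{j\le m:\tau_nz_j\in L\}$. Then $L$ contains $L_n(\tau_nz_j)$ for $j\in J$ and is disjoint from $U_n(\tau_nz_j)$ for the other $j\le m$. In particular,
$$L\setminus A_J\subset\Gamma_J\cup\bigcup_{j\le m}\big(U(z_j)\setminus U_n(\tau_nz_j)\big).$$
Since $G_n\le F_n$, we have, uniformly in $L$,
$$\mu(A_J\setminus L)=o(1),\qquad G_n(L\setminus A_J)\le\gamma_m+o(1).\tag{3.3}$$
For rational $\lambda>0$ put $S=S_\lambda$, and let $W\in\mathscr L_n$ be the union of the $L_n(\tau_nz_j)$ with $j\le m$ and $z_j\in S$. By (3.1),
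$$\mu(W\setminus S)=o(1),\qquad G_n(S\setminus W)\le\gamma_m+o(1).\tag{3.4}$$

STEP 1: $g_n$ does not concentrate. Take $L=\{g_n>K\}$. By (2.2) and (3.3),
$$\int(g_n-K)_+=G_n(L)-K\mu(L)\le F(A_J)-K\mu(A_J)+\gamma_m+o(1).$$
As $m$ is arbitrary, $\limsup\int(g_n-K)_+\le\int(f-K)_+$ for every $K>0$. Consequently
$$\int_{E_n}g_n\to0\quad\text{whenever }\mu(E_n)\to0.\tag{3.5}$$

STEP 2: $g_n$ is asymptotically at most $\lambda$ off $S_\lambda$. Take $L=\{g_n>\lambda\}$, and note the inclusions
$$L\setminus W\subset(A_J\setminus S)\cup(L\setminus A_J)\cup(S\setminus W),$$
$$A_J\setminus S\subset(L\setminus W)\cup(A_J\setminus L)\cup(W\setminus S).$$
Apply (2.2) to $L$ and $L\cap W$, and then use (3.3) and (3.4):
$$\begin{aligned}\int_{W^c}(g_n-\lambda)_+&\le G_n(L\setminus W)-\lambda\mu(L\setminus W)\\&\le F(A_J\setminus S)-\lambda\mu(A_J\setminus S)+2\gamma_m+o(1)\\&\le2\gamma_m+o(1).\end{aligned}$$
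The last inequality comes from comparing the maximizer $S$ with $S\cup A_J$. By (3.5) the set $W\setminus S$ contributes $o(1)$. Letting $m\to\infty$ gives
$$\int_{S_\lambda^c}(g_n-\lambda)_+\to0.\tag{3.6}$$

STEP 3: no mass escapes. By (2.2), $\int_{W^c}g_n\le G_n(W^c)$. Hence (3.4) and (3.5) give
$$\limsup\int_{S_\lambda^c}g_n\le F(S_\lambda^c),\tag{3.7}$$
and the right side tends to zero with $\lambda$, by Lemma 3.2.

To finish, fix a rational $\varepsilon>0$. Suppose that $h\le K$ and $g_n>h+2\varepsilon$ at some point, and let $\lambda$ be the least positive multiple of $\varepsilon$ not below $h$ there. Then the point lies outside $S_\lambda$, and $g_n>\lambda+\varepsilon$ there. Only finitely many $\lambda$ occur, and $\mu(h>K)\le1/K$. So (3.6) implies $\mu(g_n>h+2\varepsilon)\to0$. By (3.5) and (3.7), for every rational $\lambda>0$,
$$\limsup\int(g_n-h)_+\le2\varepsilon\mu(S_\lambda)+F(S_\lambda^c).$$
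Let $\varepsilon\to0$ and then $\lambda\to0$. □

We come to the main theorem. Its proof uses the weighted union bound familiar from minimum description length estimation (Barron and Cover, 1991).

THEOREM 3.5. *Let $\mathscr L$ be regular and GC, and for each $n$ let $\mathfrak L_n$ be a coded list. With probability one, the following holds for every sequence or subsequence $\mathscr L_n\in\mathfrak L_n$ such that $\hat f_n$ exists and $d_n=d(\mathscr L_n,\mathscr L)\to0$. If $\ell_n$ is the code length of $\mathscr L_n$, then*
$$\limsup\|\hat f_n-h\|_1\le2\limsup\frac{\ell_n}{n\log(1/d_n)},\tag{3.8}$$
*the ratio being zero when $d_n=0$. In particular, $\|\hat f_n-h\|_1\to0$ if $\ell_n=O(n)$. Whenever the right side of (3.8) vanishes, $\hat f_n(x)\to h(x)$ at every $x\notin N$ for which*
$$F(L(x)\setminus L_n(x))+F(U(x)\setminus U_n(x))\to0.$$

PROOF. For $\mathscr L'\in\mathfrak L_n$ with code length $\ell$ and distance $d\in(0,1)$ from $\mathscr L$, put
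$$b(x)=F(L'(x)\,\Delta\,L(x))+F(U'(x)\,\Delta\,U(x)),\qquad B=\{b>1/\log(1/d)\}.$$
By Fubini's theorem $\int b\,dF\le2d$, so $F(B)\le q$, where $q=2d\log(1/d)<1$. Therefore $Eq^{-nF_n(B)}\le2^n$, and
$$P\{nF_n(B)\log(1/q)>\ell+n\}\le(2/e)^ne^{-\ell}.$$
Sum over the list and apply the Borel–Cantelli lemma. Almost surely, for all large $n$ and all such $\mathscr L'$,
$$F_n(B)\le\frac{\ell+n}{n\log(1/q)}.\tag{3.9}$$
If $d=0$, put $B=\{b>0\}$. These countably many null sets almost surely contain no observations.

Now take a sequence as in the statement, with corresponding $b_n$ and $B_n$. Let $G_n$ be the restriction of $F_n$ to $B_n^c$, and let $\tau_n$ be the identity. By Fubini's theorem,
$$\int\big\{G_n(L_n(z)\,\Delta\,L(z))+G_n(U_n(z)\,\Delta\,U(z))\big\}F(dz)=\int b_n\,dG_n\le\frac1{\log(1/d_n)}\to0.$$
Also $\mu(L_n(z)\,\Delta\,L(z))\to0$ in $F$-measure, because $d_n\to0$. Theorem 3.4 gives $\|\hat f_n-h\|_1\le2F_n(B_n)+o(1)$. Since $\log(1/q)\sim\log(1/d)\to\infty$ as $d\to0$, (3.9) yields (3.8).

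For the last assertion, note that $\hat f_n\ge\hat f_n(x)$ on $L_n(x)$ and $\hat f_n\le\hat f_n(x)$ on $U_n(x)$. Apply Lemma 3.3 with $g_n=\hat f_n$ and $a_n=\hat f_n(x)$. □

The bound is attained in every model to which it applies.

THEOREM 3.6. *Let $\mathscr L$ be regular and GC. Let $\eta_n\in(0,1)$ tend to zero, and let $I_n\ge0$ satisfy $I_n/\{n\log(1/\eta_n)\}\to c\in[0,\infty]$. There are lists of at most $e^{I_n}$ regular lattices, all within distance $\eta_n$ of $\mathscr L$, and data-dependent choices $\mathscr L_n$ from them, such that*
$$\|\hat f_n-h\|_1\to2\min(c,1)\quad a.s.$$

PROOF. Let $m=\min\{n,\lfloor I_n/\log(2e/\eta_n)\rfloor\}$, so that $m/n\to\min(c,1)$. If $m=0$, use the list $\{\mathscr L\}$. Otherwise divide a Borel version of $\{f>0\}$ into $M=\lceil m/\eta_n\rceil$ Borel cells of equal probability. For each union $E$ of at most $m$ cells, define
$$L^E(x)=L(x)\cap E\ \text{ for }x\in E,\qquad L^E(x)=L(x)\ \text{ for }x\notin E.$$
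This relation is reflexive and transitive, so it defines a lattice $\mathscr L^E$, of which $E$ is a member. The lattice is regular by (3.2), and $d(\mathscr L^E,\mathscr L)\le F(E)\le\eta_n$. The number of such sets $E$ is at most
$$(eM/m)^m\le(2e/\eta_n)^m\le e^{I_n}.$$

Let $E_n$ be the union of the cells containing $X_1,\dots,X_m$, and choose $\mathscr L_n=\mathscr L^{E_n}$. By (2.2), $\int_{E_n}\hat f_n\ge m/n$. On the other hand $\int_{E_n}h\to0$, because $F(E_n)\to0$ and $h\,d\mu$ is absolutely continuous with respect to $F$ on $\{f>0\}$. Hence $\liminf\|\hat f_n-h\|_1\ge2\min(c,1)$. The reverse bound follows from Theorem 3.5 and $\|\hat f_n-h\|_1\le2$. □

If $I_n/n\to\infty$, the choice $\eta_n=e^{-I_n/n}$ gives convergent lattices whose error tends to 2. So the condition $\ell_n=O(n)$ cannot be relaxed without a rate for $d_n$. Note also that $\mathscr L^E\supset\mathscr L$. If the original model is correct, so is every model on these lists.

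We now return to Sager's setting. A limit other than the identity is covered by replacing $\mathscr L$ with its image under that limit.

COROLLARY 3.7. *Let $\mathscr L$ be regular, and let $T_n$ be data-dependent invertible affine maps tending a.s. to the identity. Put $\mathscr L_n=T_n\mathscr L$ and suppose that $\hat f_n$ exists. Then $\|\hat f_n-h\|_1\to0$ a.s. in each of these cases:*

(a) *$\mathscr L$ is GC and the coefficients of $T_n$ are rounded to a nonrandom number $O(n)$ of binary digits;*

(b) *$\mathscr L$ is an $F$-uniformity class.*

*In case* (b), *almost surely, $\hat f_n(x)\to h(x)$ for $F$-almost every $x$.*

PROOF. (a) The map $z\mapsto1_{L(z)}$ is Borel from $\{z:\mu(L(z))<\infty\}$ into the separable space $L_1(\mu)$. By Lusin's theorem, $\mu(L(T^{-1}z)\,\Delta\,L(z))\to0$ in $F$-measure as $T$ tends to the identity. Also $\mu(TA\,\Delta\,A)\to0$ for each $A$ of finite measure. Since $L_n(z)=T_nL(T_n^{-1}z)$ and $F\ll\mu$, we get $d_n\to0$. Eventually the coefficients lie in $[-2,2]$, where $e^{O(n)}$ maps are available. Theorem 3.5 applies.

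(b) Members of a uniformity class have $F$-null boundaries (Billingsley and Topsøe, 1967). This applies to $L(z)$ and, since $U(z)^c\in\mathscr L$, to $U(z)$. If $C$ is either set, then within any fixed ball $T_nC\,\Delta\,C$ eventually lies in any given closed $\varepsilon$-neighborhood of $\partial C$. Weak convergence of $F_n$ therefore gives $F_n(T_nC\,\Delta\,C)\to0$. Now $L_n(T_nz)=T_nL(z)$ and $U_n(T_nz)=T_nU(z)$, so Theorem 3.4 applies with $G_n=F_n$ and $\tau_n=T_n$.

For the pointwise statement let $g_n=\hat f_n\circ T_n$. This function is $\mathscr L$-measurable and tends to $h$ in $L_1$. The set of pairs $(x,z)$ with $x\in\partial L(z)\cup\partial U(z)$ is analytic, hence measurable, and it is $F\times F$-null. Fix $x\notin N$ whose section is null. For almost every $z\in L(x)$, the point $x$ is interior to $U(z)$, so eventually
$$g_n(z)\ge g_n(T_n^{-1}x)=\hat f_n(x).$$
The reverse inequality holds likewise for almost every $z\in U(x)$. Apply Lemma 3.3. □

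Sager states his pointwise conclusion almost everywhere for the measure $h\,d\mu$. This agrees with ours when $h=f$. For a misspecified limit it can fail, as the Appendix shows. The Appendix also shows that the order $O(n)$ in (a) is sharp even for a shift on the line.

Within a compact class, no preliminary estimate of the lattice is needed.

COROLLARY 3.8. *Let $\mathfrak L$ be a $d$-compact class of regular GC lattices, and let $f$ be $\mathscr L_0$-measurable for some $\mathscr L_0\in\mathfrak L$. Let $\mathfrak L_n\subset\mathfrak L$ be nonrandom lists of size $e^{O(n)}$ with $d(\mathscr L_0,\mathfrak L_n)\to0$. Among the mles of the lattices in $\mathfrak L_n$, let $\tilde f_n$ maximize*
$$\frac1n\sum_{i=1}^n\frac{g(X_i)}{1+g(X_i)}.\tag{3.10}$$
*Then $\|\tilde f_n-f\|_1\to0$ a.s.*

PROOF. For $\mathscr L\in\mathfrak L$ with target $h$, let $Q(\mathscr L,\delta)$ be the limit superior of the largest $L_1$ distance from $h$ among the mles of listed lattices within $\delta$ of $\mathscr L$. An empty maximum is zero. By Theorem 3.5, $Q(\mathscr L,\delta)\downarrow0$ a.s. as $\delta\downarrow0$. By the Hewitt–Savage law, each $Q(\mathscr L,\delta)$ is a.s. constant. Given $\varepsilon>0$, compactness therefore provides finitely many targets such that, a.s. for large $n$, $\tilde f_n$ is within $\varepsilon$ of one of them. Call that target $h$.

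By (2.2), the criterion (3.10) at an mle $g$ equals $\int\psi(g)$, where $\psi(t)=t^2/(1+t)$ is 1-Lipschitz. Comparison with listed lattices tending to $\mathscr L_0$ gives $\int\psi(h)\ge\int\psi(f)-2\varepsilon$ for large $n$. By Lemma 3.2,
$$\int\psi'(h)(f-h)=\int_0^\infty\psi''(\lambda)\Big\{F(S_\lambda)-\int_{S_\lambda}h\Big\}d\lambda=0.$$
Hence
$$2\varepsilon\ge\int\frac{(f-h)^2}{(1+f)(1+h)^2}\ge\int\frac{(f-h)_+^2}{(1+f)^3}.$$
The set $D=\{1/K\le f\le K\}$ has measure at most $K$. The Cauchy–Schwarz inequality on $D$ gives
$$\|f-h\|_1=2\int(f-h)_+\le2F(D^c)+2\{2\varepsilon K(1+K)^3\}^{1/2}.$$
Let $\varepsilon\to0$ and then $K\to\infty$. □

**4. Examples.** The first example lies outside the scope of rigid motions. The other two take up questions raised in Sager's examples.

EXAMPLE 4.1. Contours given by learned scores. Let a bounded Borel set $\Omega$ carry $F$, and let $w:\Omega\to\mathbb R^r$ be Borel. Put $L(x)=\{y\in\Omega:w(y)\le w(x)\}$ for $x\in\Omega$, with the coordinatewise order, and $L(x)=\mathbb R^k$ otherwise. Condition (ii) of Lemma 3.1 holds if $r=1$, since any two points are then comparable. By the Lebesgue density theorem it also holds if $w(X_1)$ has a density. In both cases the lattice is regular, by (3.2).

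Suppose that each coordinate of $w$ takes each value only on a $\mu$-null set, and that scores $w_n$ trained on the sample converge a.s. to $w$ in $\mu$-measure. The indicators of the estimated relations then converge in measure on $\Omega^2$, so $d_n\to0$. If $w_n$ is stored in $O(n)$ bits and $\hat f_n$ exists, then $\|\hat f_n-h\|_1\to0$ a.s., whatever the training method and without splitting the sample. For $r=1$, existence is automatic. Taking $-w_n$ to be a pilot density estimate, $\hat f_n$ relabels the pilot's contours by maximum likelihood.

EXAMPLE 4.2. Elliptical contours. Sager's Example 4.5 remarks that his method could be adapted to an estimated eccentricity. Concentric ellipsoids of a common shape form a uniformity class, and a change of center, orientation or eccentricity is affine. Corollary 3.7(b) therefore covers all three together, in $L_1$ and pointwise, for any estimates converging to a nondegenerate limit.

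EXAMPLE 4.3. Unknown mode and orientation. In Sager's Example 4.4, $L(x)$ is the box with opposite corners $0$ and $x$. Every rigid image of this lattice is regular and is GC, by the Lebesgue density theorem. Sager mentions choosing the orientation by maximum likelihood. For $k\ge2$, however, the likelihood is unbounded, since a rotation can bring an observation arbitrarily near a coordinate hyperplane.

Suppose that the model holds for some orientation and some mode in a known compact set. By the proof of Corollary 3.7(a), the possible lattices form a $d$-compact class. Maximizing (3.10) over a grid of modes and rotations of mesh $1/n$ then gives a strongly $L_1$ consistent estimate. Neither the mode nor the orientation need be identifiable.

## APPENDIX

PROOF OF LEMMA 3.1. Suppose that (ii) fails for a Borel set $B$, and put $S=\{y:F(U(y)\cap B)>0\}$. By transitivity, $S\in\mathscr L$. By Fubini's theorem $F(S\cap B)=0$, and
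$$\int_B\mu(L(x)\setminus S)\,F(dx)=\int_{S^c}F(U(y)\cap B)\,dy=0.$$
So, almost surely, the member $S'_n=S\cup\bigcup_{i\le n,\,X_i\in B}L(X_i)$ differs from $S$ by a $\mu$-null set, while
$$F_n(S'_n)\ge F_n(S\cup B)\to F(S)+F(B).$$
Thus (i) fails. If $\mathscr L$ is regular, (2.2) gives $\int_S\hat f_n\ge F_n(S'_n)$, and so $\liminf\|\hat f_n-f\|_1\ge2F(B)$.

Now assume (ii). If $B'$ is the subset of $B$ on which one of the inequalities in (3.2) fails, then $R$ is null on $B'\times B'$. Hence $F(B')=0$, which proves (3.2).

Let $P_m$ be the set of $(x,y)\in R$ such that $L(x)\cap U(y)$ contains none of $z_1,\dots,z_m$. By (3.2) with $B=L(x)$, we have $F(L(x)\cap U(y))>0$ for almost every $(x,y)\in R$. Therefore $(F\times F)(P_m)\downarrow0$ for almost every $(z_j)$. Fix such a sequence. If $z_j\in L(x)\cap U(y)$ with $j\le m$, then $y\notin\Gamma_J$ when $j\in J$, and $x\notin\Gamma_J$ when $j\notin J$. Thus
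$$R\cap(\Gamma_J\times\Gamma_J)\subset P_m.$$

If $\gamma_m$ did not tend to zero, the indicators of suitable sets $\Gamma_J$, with $m\to\infty$, would converge weakly in $L_2(F)$ to a nonzero $\varphi\ge0$. Their tensor squares would converge weakly to $\varphi\otimes\varphi$, giving $\int_R\varphi(x)\varphi(y)\,d(F\times F)=0$. This contradicts (ii) for $B=\{\varphi>0\}$, and proves (iii). Finally, (iii) implies (i) by (3.1) and the strong law. □

PROOF OF LEMMA 3.2. On members of finite measure put $\phi_\lambda=F-\lambda\mu$, and let $V(\lambda)=\sup\phi_\lambda\in[0,1]$. The shortfall $V(\lambda)-\phi_\lambda$ is subadditive under unions, since
$$\phi_\lambda(L\cup L')+\phi_\lambda(L\cap L')=\phi_\lambda(L)+\phi_\lambda(L').$$
Choose $L_j$, $j\ge1$, with shortfall at most $2^{-j}$. Their finite unions have measure at most $2/\lambda$, so $\bigcup_{j\ge i}L_j$ has finite measure and shortfall at most $2^{1-i}$. Hence $M_\lambda=\limsup L_j$ is a maximizer.

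Let $M$ and $M'$ be any maximizers at levels $\lambda<\lambda'$. Comparing them with $M\cup M'$ and $M\cap M'$ gives
$$\lambda'\mu(M'\setminus M)\le F(M'\setminus M)\le\lambda\mu(M'\setminus M).$$
So $M'\subset M$ a.e., which also proves uniqueness.

Let $h(x)$ be the supremum of the positive rationals $\lambda$ with $x\in M_\lambda$, or zero if there are none. Then $S_\lambda\in\mathscr L$ is a.e. the increasing limit of $M_{\lambda'}$ as $\lambda'\downarrow\lambda$, so it maximizes $\phi_\lambda$. The convex function $V$ has subgradient $-\mu(S_\lambda)$ at $\lambda$, and $V(\lambda)\le\int(f-\lambda)_+\to0$ as $\lambda\to\infty$. Hence $V(\lambda)=\int(h-\lambda)_+$, that is, $F(S_\lambda)=\int_{S_\lambda}h$.

Finally, $\int h=V(0+)=\sup\{F(L):L\in\mathscr L,\ \mu(L)<\infty\}$. This equals 1 by regularity and Lemma 3.1(iii) with $J=\{1,\dots,m\}$. □

PROOF OF LEMMA 3.3. Let $N$ be the union of the exceptional sets in (3.2) for $B=\{h<\lambda\}$ and $B=\{h>\lambda\}$, with $\lambda$ rational. Suppose that $h(x)<\lambda<\lambda'<a_n$ along a subsequence, with $\lambda$ rational. The set $L(x)\cap\{h<\lambda\}$ has positive probability, and $g_n>\lambda'$ on it outside a set whose probability tends to zero. This contradicts convergence in measure. So $\limsup a_n\le h(x)$. The same argument with $U(x)$ gives $\liminf a_n\ge h(x)$. □

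*Two pathologies.* The first shows that Corollary 3.7(a) fails with $a_n$ digits whenever $a_n/n\to\infty$.

For $j\ge1$ put $\varepsilon_j=2^{-j-2}$. Choose $n=n_j>n_{j-1}$ so large that $M=\lceil3n\varepsilon_j^{-n}\rceil$ and $s=2^{-a_n}$ satisfy $n^2(M+1)s\le e^{-3n}$. Mark the intervals $[is,(i+1)s)$, $i\in\mathbb Z$, independently with probability $\varepsilon_j$, and let $E_j$ be the union of those marked. Call $(x_1,\dots,x_n)\in[0,1]^n$ exceptional if no $t\in\{s,\dots,Ms\}$ puts every $x_i-t$ in $E_j$.

If the $x_i$ are more than $(M+1)s$ apart, the $nM$ shifted points lie in distinct intervals. The chance of being exceptional is then $(1-\varepsilon_j^n)^M\le e^{-3n}$. The remaining tuples have volume at most $e^{-3n}$. By Markov's inequality we can fix a marking for which the exceptional tuples have volume at most $8e^{-3n}$ and $\mu(E_j\cap[0,1])\le2\varepsilon_j$.

Let $f$ be uniform on $A=[0,1]\setminus\bigcup_jE_j$, so that $f\le2$. The lattice $\{\emptyset,A,[-1,2],\mathbb R\}$ is regular and GC, and $h=f$. The sample of size $n_j$ is exceptional with probability at most $8(2e^{-3})^{n_j}$. Hence, almost surely for large $j$, some permitted shift $t\le e^{-3n_j}$ leaves $A+t$ empty of observations. Use that shift at $n=n_j$, and no shift at other sample sizes. Then $\hat f_{n_j}$ is uniform on $[-1,2]+t$, and $\|\hat f_{n_j}-f\|_1\ge4/3$.

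The second pathology explains why Corollary 3.7(b) is stated for $F$-almost every point. Let $C\subset[20,21]$ be compact, nowhere dense and of positive measure. Let $f$ be uniform on $[0,1]$, and shift the lattice $\{\emptyset,[0,1],[-5,5]\cup C,\mathbb R\}$ by $2+t_n$, where $t_n\to0$. The original and limiting lattices are both $F$-uniformity classes. The target $h$ is uniform on $A=[-3,7]\cup(C+2)$, and for large $n$ the mle is uniform on $A+t_n$.

By compactness, for each $\delta>0$ finitely many translates of $C^c$ by less than $\delta$ cover $C$. Let $t_n$ run through such translations for $\delta=1/2,1/3,\dots$ in turn. Then $\hat f_n(x)=0$ infinitely often at every $x\in C+2$, although $h$ gives this set positive mass.
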